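# CONSISTENCY FOR EXPONENTIAL FAMILIES UNDER MONOTONE SELECTION: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A sample of size $N$ is drawn from a density $f_\theta$ in an exponential family, and each value $y$ is retained with probability $w(y)$, where $w$ is non-decreasing. An unbiased sample of size $m=O(N)$ may also be available. Under a tail condition on the sufficient statistic, Sun and Woodroofe (1997) stated two strong consistency theorems for estimators of $(w,\theta)$. Both are treated here by means of a single likelihood estimate. The theorem for known $N$ is obtained in full. The theorem for unknown $N$, in which $w(\infty)=1$, the likelihood is penalized and the estimator of $w$ is bounded below, is obtained as stated when $m/N$ has a positive limit. When $m/N\to0$ it is false as stated, as a gamma example shows. In that case it is proved under one further condition on the lower bound, which the original argument uses tacitly.

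*Key words and phrases:* Consistency, counterexample, exponential family, Kullback-Leibler information, penalized maximum likelihood, selection bias.

## 1. Introduction

*The Problem.* Let

$$f_\theta(y)=\exp\{\theta'T(y)-\psi(\theta)\},\qquad y\in\mathcal Y,\quad\theta\in\Omega\subseteq\mathbb R^p,\tag{1}$$

be densities with respect to a measure $\Lambda$ with support $\mathcal Y\subseteq\mathbb R$. Each of $N$ independent draws from $f_\theta$ is recorded with a probability $w(y)$ which depends on its value $y$. The function $w$ is unknown, apart from being non-decreasing. The data are the $n$ recorded values and, possibly, $m$ further values which are not subject to selection.

Sun and Woodroofe (1997), cited as SW below, estimate $(w,\theta)$ by maximum likelihood when $N$ is known and by penalized maximum likelihood when it is not. Their main results, Theorems 1 and 2, assert strong consistency in these two cases. The purpose of this paper is to give a simpler proof.

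The proofs in SW first confine the estimators to compact sets, which grow with the sample size when $N$ is unknown. This uses the geometry of steep exponential families and a compactness lemma for monotone functions. Uniform laws of large numbers are then applied on these sets, and a truncation is removed by Dini's theorem. None of these steps is needed here. The observation which replaces them is that the distance from $\theta$ to its true value is bounded linearly in terms of the Kullback-Leibler information, because all norms on $\mathbb R^{p+1}$ are equivalent. The random part of the log likelihood ratio is therefore dominated by its mean, up to a small remainder, over all of $\Omega$ at once.

Theorem 1 of SW follows in a few lines. So does their Theorem 2 when $m/N$ has a positive limit, with the help of one more elementary inequality. When $m/N\to0$, their Theorem 2 is false without a further hypothesis. It is proved here under condition (b) of Section 4, on which the original proof also depends. The condition holds, for example, if the true $w$ is positive and the lower bound imposed on its estimator has the same order as the penalty parameter.

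*Earlier Work.* Three ingredients are taken from SW and proved again below. They are the control of monotone functions by the Kolmogorov distance (their Lemma 6), the identification of $\theta$ from the right tail (their Proposition 1), and the use of the penalty to bound the selection probability from below. The penalty goes back to Woodroofe and Sun (1993), and the comparison of likelihoods through information to Wald (1949). The device of adding a small constant to an estimator before taking logarithms is found in Pal, Woodroofe and Meyer (2007); see also Cule and Samworth (2010).

In related models, Lee (2001) proves posterior consistency, Sun and Wang (2006) take $w$ to be parametric and the density smooth, and Rufibach (2011) estimates monotone weights in meta analysis. No other proof of the theorems of SW, and no earlier correction, is known to the author.

The model and the bound on $\theta$ are presented in Section 2, and the likelihood estimate in Section 3. Consistency is proved in Section 4. Section 5 contains the counterexample, and Section 6 some remarks on the tuning constants.

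## 2. Preliminaries

*The Model.* Let $W$ be the class of non-decreasing $w:\mathcal Y\to[0,1]$ with $\int w\,d\Lambda>0$, and put

$$\kappa(w,\theta)=\int wf_\theta\,d\Lambda,\qquad f^*_{w,\theta}=\frac{wf_\theta}{\kappa(w,\theta)}.$$

(SW write $(0,1]$ for the range of $w$. The results below hold with either convention.) Convergence in $W$ means convergence in $L^1(G)$, where $G$ is any probability measure equivalent to $\Lambda$. It is implied by convergence a.e. $(\Lambda)$.

The true parameter is $(w^o,\theta^o)$, and $\kappa^o$, $f$ and $f^*$ stand for $\kappa(w^o,\theta^o)$, $f_{\theta^o}$ and $f^*_{w^o,\theta^o}$. As in SW, the data $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are initial segments of i.i.d. sequences from $f^*$ and $f$. Here $n=n_N\sim\text{Binomial}(N,\kappa^o)$, the three sequences are independent, and $m=m_N$ satisfies $m/N\to\gamma\kappa^o$ with $0\le\gamma<\infty$. Thus $n/N\to\kappa^o$ and $m/n\to\gamma$ w.p.1 as $N\to\infty$.

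*Some Conditions.* Throughout, $\Omega$ is the natural parameter space and is open. This is used only to ensure that $\psi$ is continuous on $\Omega$ and that $T$ is square integrable under $f$, and hence under $f^*\le f/\kappa^o$. It is also assumed throughout that

$$u'T\ \text{ is not essentially bounded on }\ \mathcal Y\cap[x,\infty),\qquad\text{for all }u\ne0,\ x\in\mathbb R.\tag{2}$$

In particular, every right tail has positive measure.

Condition (2) is condition (19) of SW, $\limsup_{y\to\infty}|u'T(y)|=\infty$, with null sets ignored. That is the sense in which SW use it, since they apply it to an identity which holds only almost everywhere. The two forms agree when $T$ is continuous on $\mathcal Y$.

*Properties.* For probability densities $g$ and $h$, let $I(g,h)=\int g\log(g/h)\,d\Lambda$. The inequalities

$$\frac12\Big(\int|g-h|\,d\Lambda\Big)^2\le I(g,h)\qquad\text{and}\qquad\int(\sqrt g-\sqrt h)^2\,d\Lambda\le I(g,h)\tag{3}$$

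are standard, the first being Pinsker's. (See Tsybakov (2009), Section 2.4.) So is

$$\int g\,|\log(g/h)|\,d\Lambda\le I(g,h)+2,\tag{4}$$

which follows from $g\log^+(h/g)\le h$. Write

$$K(w,\theta)=I(f^*,f^*_{w,\theta})\qquad\text{and}\qquad J(\theta)=I(f,f_\theta).$$

**Lemma 1.** *There is a constant $C$ such that, for all $w\in W$ and $\theta\in\Omega$,*

$$\|\theta-\theta^o\|+|\psi(\theta)-\psi(\theta^o)|\le C\,\{1+K(w,\theta)-\log\kappa(w,\theta)\}.$$

**Proof.** Since $f^*$ is positive on a right tail, (2) shows that $(u,a)\mapsto\int|u'T-a|f^*d\Lambda$ is a norm on $\mathbb R^{p+1}$. By the equivalence of norms, the left side above is at most a constant multiple of

$$\int f^*|\log(f_\theta/f)|\,d\Lambda\le I(f^*,f_\theta)+I(f^*,f)+4,$$

where the triangle inequality and (4) have been used. Finally, $I(f^*,f)\le-\log\kappa^o$ because $f\ge\kappa^of^*$, and $I(f^*,f_\theta)\le K(w,\theta)-\log\kappa(w,\theta)$ because $f_\theta\ge\kappa(w,\theta)f^*_{w,\theta}$. ∎

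## 3. The Likelihood Functions

The conditional log likelihood given $n$ is

$$l^*(w,\theta)=\sum_{i=1}^n\log f^*_{w,\theta}(X_i)+\sum_{j=1}^m\log f_\theta(Y_j).$$

The criteria of SW for known and unknown $N$ differ from $l^*$ only by functions of $\kappa$. They are

$$l(w,\theta)=l^*(w,\theta)+b[\kappa(w,\theta)]\qquad\text{and}\qquad l^*_\alpha(w,\theta)=l^*(w,\theta)-\frac{\alpha n}{\kappa(w,\theta)},\tag{5}$$

where $b(\kappa)=n\log\kappa+(N-n)\log(1-\kappa)$ and $0\log0=0$. One estimate of $l^*$ therefore serves for both. Let $r_N=(N\log N)^{1/2}$.

**Lemma 2.** *With probability one there is a $C<\infty$ such that, for all large $N$, all $\theta\in\Omega$ and all $w\in W$ with $w\ge1/N$,*

$$\big|\,l^*(w,\theta)-l^*(w^o,\theta^o)+nK(w,\theta)+mJ(\theta)\,\big|\le Cr_N\{K(w,\theta)+\log N\}.\tag{6}$$

**Proof.** The function $\log w^o$ is square integrable under $f^*$, since $w^o\log^2w^o\le1$. In particular, all terms in (6) are finite. Let

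$$\nu(h)=\sum_{i=1}^n\Big[h(X_i)-\int hf^*d\Lambda\Big],\qquad\mu(h)=\sum_{j=1}^m\Big[h(Y_j)-\int hf\,d\Lambda\Big].$$

These vanish on constants, so the expression inside the absolute value in (6) equals

$$\nu(\log w)-\nu(\log w^o)+(\theta-\theta^o)'[\nu(T)+\mu(T)].$$

Centered sums of $k$ square integrable i.i.d. variables are $O[(k\log\log k)^{1/2}]$ w.p.1 (Hartman and Wintner (1941)). Hence $\nu(\log w^o)$, $\nu(T)$ and $\mu(T)$ are $O(r_N)$. Since $\kappa(w,\theta)\ge1/N$, Lemma 1 gives the required bound for the last two terms.

For the first term, let $\Delta_k$ be the Kolmogorov distance between the empirical and true distribution functions of $X_1,\dots,X_k$. The Dvoretzky-Kiefer-Wolfowitz inequality states that $P(\Delta_k>t)\le2e^{-2kt^2}$ (Massart (1990)). Taking $t=(k^{-1}\log k)^{1/2}$ and using the Borel-Cantelli lemma gives $n\Delta_n\le r_N$ for all large $N$, w.p.1. Each set $\{w<e^{-t}\}$ is the intersection of $\mathcal Y$ with a left half line, and so

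$$|\nu(\log w)|=\Big|\int_0^{\log N}\nu\big(1_{\{w<e^{-t}\}}\big)\,dt\Big|\le n\Delta_n\log N\le r_N\log N.\qquad∎$$

## 4. Consistency

*Identifiability.* The next lemma reduces consistency to the behavior of the two numbers $K$ and $\kappa$.

**Lemma 3.** *Let $(w_k,\theta_k)\in W\times\Omega$ satisfy $K(w_k,\theta_k)\to0$, and put $\kappa_k=\kappa(w_k,\theta_k)$. Suppose that either* (i) *$\kappa_k\to\kappa^o$, or* (ii) *$\liminf\kappa_k\ge\kappa^o$ and $w^o(\infty)=1$. Then $(w_k,\theta_k)\to(w^o,\theta^o)$.*

**Proof.** By Lemma 1 and Pinsker's inequality, any subsequence has a further subsequence along which $\theta_k\to\theta\in\mathbb R^p$, $\psi(\theta_k)\to a\in\mathbb R$, $\kappa_k\to\kappa\ge\kappa^o$, and $f^*_{w_k,\theta_k}\to f^*$ on a set $E$ with null complement. Along it,

$$w_k=\frac{\kappa_kf^*_{w_k,\theta_k}}{f_{\theta_k}}\ \longrightarrow\ w:=\frac{\kappa}{\kappa^o}\,w^o\exp\{(\theta^o-\theta)'T+a-\psi(\theta^o)\}\qquad\text{on }E.$$

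Thus $w$ is non-decreasing and at most one on $E$. Choose $x\in E$ with $w^o(x)>0$, so that $w(x)>0$ too. On $E\cap[x,\infty)$ both $\log w$ and $\log w^o$ are bounded, and hence so is $(\theta^o-\theta)'T$. By (2), $\theta=\theta^o$.

It follows that $a=\psi(\theta^o)$ and $w=(\kappa/\kappa^o)w^o$. In case (i), $\kappa=\kappa^o$. In case (ii) the same is true, since $w\le1$ and $w^o(\infty)=1$ force $\kappa\le\kappa^o$. So the limit is $(w^o,\theta^o)$, whatever the original subsequence. ∎

In the proofs below, a sample point is fixed outside the exceptional null sets, and $\hat K$, $\hat J$ and $\hat\kappa$ denote the values of $K$, $J$ and $\kappa$ at the estimator.

*Known N.* Let $(\hat w_N,\hat\theta_N)\in W\times\Omega$ be estimators such that, w.p.1 for all large $N$,

$$l(\hat w_N,\hat\theta_N)\ge\sup_{w\in W,\,\theta\in\Omega}l(w,\theta)-\delta_N,\qquad\text{where }\delta_N=o(N).\tag{7}$$

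**Theorem 1.** *Under* (2) *and* (7), *$(\hat w_N,\hat\theta_N)\to(w^o,\theta^o)$ w.p.1.*

**Proof.** Replace $\hat w_N$ by $\hat w_N+(1-\hat w_N)/N$. This raises $\hat w_N$ by at most $1/N$ and multiplies $1-\hat\kappa$ by $1-1/N$. Since $l$ depends on $w$ only through $\sum\log w(X_i)+(N-n)\log(1-\kappa)$, it lowers $l$ by at most $2$ when $N\ge2$. So it may be assumed that $\hat w_N\ge1/N$.

Pinsker's inequality for Bernoulli distributions gives $b(\hat\kappa)\le b(n/N)-2N(\hat\kappa-n/N)^2$. Also $b(n/N)=b(\kappa^o)+o(N)$, by continuity if $\kappa^o<1$, and because $n=N$ if $\kappa^o=1$. By (7) and Lemma 2,

$$-\delta_N\le l(\hat w_N,\hat\theta_N)-l(w^o,\theta^o)\le-(n-Cr_N)\hat K-2N(\hat\kappa-n/N)^2+o(N).$$

Hence $\hat K\to0$ and $\hat\kappa\to\kappa^o$, and Lemma 3 applies. ∎

*Unknown N.* The conditions of SW on the tuning constants are

$$0<\alpha_k<\epsilon_k\to0,\qquad\alpha_k^{-1}=o(k^{1/2}/\log^2k),\qquad\delta_N=O(N^{1/2}\log N).\tag{8}$$

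Write $\alpha=\alpha_n$. Let $(\hat w_N,\hat\theta_N)\in W\times\Omega$ now be estimators such that, w.p.1 for all large $N$,

$$\hat w_N\ge\epsilon_n\qquad\text{and}\qquad l^*_\alpha(\hat w_N,\hat\theta_N)\ge\sup_{\epsilon_n\le w\in W,\,\theta\in\Omega}l^*_\alpha(w,\theta)-\delta_N.\tag{9}$$

The true $w^o$ may violate the lower bound in (9). The cost of raising it to a level $0<\epsilon\le1$ is $D(\epsilon)=K(w^o\vee\epsilon,\theta^o)$, and

$$D(\epsilon)\le\log\frac{\kappa(w^o\vee\epsilon,\theta^o)}{\kappa^o}\le\frac{\epsilon}{\kappa^o}\int_{\{w^o<\epsilon\}}f\,d\Lambda.\tag{10}$$

The following lemma is needed only when this cost is not negligible compared with the penalty. It shows that a parameter with too small a value of $\kappa$ cannot avoid the cost.

**Lemma 4.** *For each $0<c<1$ there is a $B<\infty$ such that $D(\epsilon)\le K(w,\theta)+B\epsilon J(\theta)$ whenever $0<\epsilon\le w\in W$, $\theta\in\Omega$ and $\kappa(w,\theta)\le c\kappa^o$.*

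**Proof.** Let $\Phi(s,t)=s\log(s/t)-s+t\ge0$, so that $I(g,h)=\int\Phi(g,h)\,d\Lambda$ for probability densities. As a function of $t$, $\Phi(s,t)$ decreases for $t\le s$; for $t\ge s$ it increases and is at most $t$. Put $g=(w^o\vee\epsilon)f/\kappa^o$. Since $\log\int g\,d\Lambda\le\int g\,d\Lambda-1$, one has $D(\epsilon)\le\int\Phi(f^*,g)\,d\Lambda$. It is therefore enough to check that, with $B=1/[\kappa^o\Phi(1,c)]$,

$$\Phi(f^*,g)\le\Phi(f^*,f^*_{w,\theta})+B\epsilon\,\Phi(f,f_\theta)\qquad\text{on }\mathcal Y.$$

Where $w^o\ge\epsilon$, the left side is zero. Elsewhere $f^*<g=\epsilon f/\kappa^o$. At such a point, if $f_\theta\ge cf$, then $f^*_{w,\theta}\ge g$ and the first term on the right suffices. If $f_\theta<cf$, then the second term is at least $B\epsilon f\,\Phi(1,c)=g$, and it suffices. ∎

**Theorem 2.** *Suppose that $w^o(\infty)=1$, that* (2), (8) *and* (9) *hold, and that either*

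$$\text{(a)}\ \ \gamma>0\qquad\text{or}\qquad\text{(b)}\ \ D(\epsilon_k)=o(\alpha_k)\ \text{ as }k\to\infty.$$

*Then $(\hat w_N,\hat\theta_N)\to(w^o,\theta^o)$ w.p.1.*

**Proof.** By (8), $\epsilon_n\ge1/N$ for large $N$, and $r_N\log N+\delta_N=o(n\alpha)$. Compare the estimator in (9) with $(w^o\vee\epsilon_n,\theta^o)$, at which $\kappa\ge\kappa^o$. Applying Lemma 2 to both points and dividing by $n$ yields

$$\hat K+\frac mn\hat J-D(\epsilon_n)\le\alpha\Big\{\frac1{\kappa^o}-\frac1{\hat\kappa}+o(1)(1+\hat K)\Big\}.\tag{11}$$

Since $\alpha\to0$ and $D(\epsilon_n)\to0$ by (10), it follows that $\hat K\to0$.

Suppose that $\hat\kappa\le c\kappa^o$ for some $c<1$ and infinitely many $N$. Along these $N$, the right side of (11) is eventually below a fixed negative multiple of $\alpha$. Under (a), however, the left side is eventually non-negative by Lemma 4, because $B\epsilon_n\le m/n$. Under (b), it is at least $-o(\alpha)$. This contradiction shows that $\liminf\hat\kappa\ge\kappa^o$, and Lemma 3 applies. ∎

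## 5. A Counterexample

Theorem 2 of SW assumes neither (a) nor (b). Its only hypothesis beyond the others above is $m/N=\gamma\kappa^o+O(N^{-1/2})$. In its proof, the display following their (31) asserts that replacing $w^o$ by $w^o\vee\epsilon_n$ lowers $l^*_\alpha$ by at most $O(n^{1/2}\log^2n)$, which is $o(n\alpha)$. By Lemma 2, the actual loss is $nD(\epsilon_n)+o(n\alpha)$. That step thus requires $D(\epsilon_n)=o(\alpha_n)$. The example below shows that the conclusion itself can fail without it.

*Gamma.* Let $\Lambda$ be Lebesgue measure on $(0,\infty)$ and $T(y)=(\log y,-y)'$. Then $f_\theta(y)\propto y^{\theta_1}e^{-\theta_2y}$, $\Omega=(-1,\infty)\times(0,\infty)$, and (2) holds. Let $m\ge0$ be fixed, and take

$$\theta^o=(0,1)',\qquad w^o(y)=1-e^{-y/4},\qquad\epsilon_k=(k+1)^{-1/15},\qquad\alpha_k=\epsilon_k^5,\qquad\delta_N=1.$$

Then $w^o>0$, $w^o(\infty)=1$, $f^*(y)=5(1-e^{-y/4})e^{-y}$, and (8) holds. Points satisfying (9) exist for large $N$, since the supremum there is finite by Lemma 2. All the hypotheses of Theorem 2 of SW are met, with $\gamma=0$.

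**Proposition 1.** *In this example, any estimators which satisfy* (9) *have $\|\hat\theta_N-\theta^o\|>1/3$ for all large $N$, w.p.1.*

**Proof.** Write $\epsilon=\epsilon_n$. It is first shown that a false value of $\theta$ fits well. Let

$$\theta^1=(1,5/4)',\qquad v(y)=\frac{e^{y/4}-1}{y/4},\qquad w^1=\min(\epsilon v,1).$$

The function $v$ is increasing, $1\le v(y)\le e^{y/4}$, and $vf_{\theta^1}$ is proportional to $f^*$. So $\epsilon\le w^1\in W$, and $f^*_{w^1,\theta^1}$ is proportional to $f^*/\max(1,\epsilon v)$, whose integral is at most one. Therefore

$$K(w^1,\theta^1)\le\int_0^\infty\log^+(\epsilon v)\,f^*dy\le5\int_0^\infty\Big(\frac y4+\log\epsilon\Big)^+e^{-y}dy=\frac54\,\epsilon^4.$$

Also $\alpha/\kappa(w^1,\theta^1)\le\alpha/\epsilon=\epsilon^4$. Comparing the estimator with $(w^1,\theta^1)$ by means of (9) and Lemma 2 gives

$$[1-o(1)]\hat K\le[1+o(1)]K(w^1,\theta^1)+\frac mnJ(\theta^1)+\epsilon^4+o(\alpha)=O(\epsilon^4).$$

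Now let $A=(0,\epsilon^2]$ and $\hat f^*=f^*_{\hat w_N,\hat\theta_N}$. Since $f^*(y)\le5y/4$, one has $\int_Af^*dy\le\epsilon^4$. By the second inequality in (3),

$$\int_A\hat f^*dy\le2\int_Af^*dy+2\hat K=O(\epsilon^4).\tag{12}$$

On the other hand, there is a $c>0$ such that $f_\theta(y)\ge cy^{1/3}$ whenever $0<y\le1$ and $\|\theta-\theta^o\|\le1/3$. Moreover $\hat f^*\ge\epsilon f_{\hat\theta_N}$, because $\hat w_N\ge\epsilon$ and $\hat\kappa\le1$. So $\|\hat\theta_N-\theta^o\|\le1/3$ implies $\int_A\hat f^*dy\ge(3c/4)\epsilon^{11/3}$, which contradicts (12) for large $N$. ∎

## 6. Concluding Remarks

*The Choice of $\epsilon_n$.* By (10), condition (b) holds for all sequences in (8) if $\inf w^o>0$. It also holds if $w^o$ is positive and $\epsilon_k=O(\alpha_k)$. For positive $w^o$, the choice $\epsilon_k=2\alpha_k$ therefore satisfies (b) and keeps the inequality $\epsilon>\alpha$ on which the algorithm of SW relies. No claim is made that (b) is necessary for every family when $\gamma=0$.

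*The Rates.* The proof of Theorem 2 uses no rate of convergence for $m/N$. From (8) it uses only that $\alpha_n\to0$, that $1/N\le\epsilon_n\to0$, and that $N^{1/2}\log^{3/2}N+\delta_N=o(n\alpha_n)$. Thus $\log^2k$ may be replaced by $\log^{3/2}k$ in (8), and the requirement $\epsilon_k>\alpha_k$ by $\epsilon_k\ge1/k$ and $\alpha_k\to0$. With $\epsilon_k=1/k$, condition (b) then holds for every $w^o$, by (10).
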